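# Facility Location with Envy Ratio on Networks: Unbounded Trees and the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-facility location game with the envy ratio objective in the relative setting, where the facility must lie within $1+\beta$ times the diameter of the reported profile from every agent. On the real line, the best deterministic strategyproof mechanism has approximation ratio $1+1/\beta$, while randomization achieves $1+O(1/\beta^2)$. We ask in which spaces this quadratic improvement survives.

For three or more agents we answer the question for all networks. As $\beta\to\infty$, the best ratio of a mechanism that is strategyproof in expectation is $1+\Theta(1/\beta^2)$ if the network is an unbounded tree or a circle, and $1+\Theta(1/\beta)$ otherwise. The improvement also fails, for three or more agents, in every finite-dimensional normed space of dimension at least two.

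## 1. Introduction

In approximate mechanism design without money (Procaccia and Tennenholtz, 2009), a planner locates a facility from the reports of agents who each want it nearby. The planner gives up some of the objective in exchange for truthful reports. For the usual objectives, randomization changes the size of this loss but does not remove it.

The *envy ratio* of Ding, Liu, Chen, Fang and Nong (2020) behaves differently. It is the largest ratio between the utilities of two agents. In their relative setting, a profile of length $L$ on the line allows the facility to be placed up to $\beta L$ beyond the extreme agents. The best deterministic strategyproof mechanism has ratio $1+1/\beta$. For $\beta\ge1$, a randomized one has ratio $1+2/(1+\beta)^2$, so its loss is of smaller order.

That mechanism occasionally places the facility far to the left or far to the right. This costs all agents the same amount in expectation, so it acts as a fine, and it creates little envy. The construction appears to need an infinite line. We ask which property of the space is really responsible.

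One might expect the answer to be unboundedness, or the absence of cycles. Neither is correct. A circle admits the quadratic improvement, although it is bounded. A line segment does not. Neither does a circle with one extra edge attached, whether that edge is very short or is an infinite ray.

### 1.1. Our Results

Let $\rho_n(X,\beta)$ be the infimum of the approximation ratios of randomized strategyproof mechanisms for $n$ agents in the space $X$.

**Theorem 1.** *Let $X$ be a network and let $n\ge3$. As $\beta\to\infty$,*
$$
\rho_n(X,\beta)=\begin{cases}1+\Theta(1/\beta^2)&\text{if $X$ is an unbounded tree or a circle},\\ 1+\Theta(1/\beta)&\text{otherwise}.\end{cases}
$$
*The implied constants may depend on $X$, but not on $n$.*

For $n\ge 3$ and $\beta\ge2$ we prove the following bounds on $\rho_n(X,\beta)-1$. Here $c_X$ and $C_X$ are explicit positive constants.

| Network | Lower bound | Upper bound |
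|---|---|---|
| Unbounded tree | $\frac1{(1+\beta)^2}$ | $\frac3{\beta(\beta+2)}$ |
| Circle | $\frac1{(1+\beta)^2}$ | $\frac2{(1+\beta)^2}$ |
| Bounded tree | $\frac{c_X}{1+\beta}$ | $\frac1\beta$ |
| Any other network | $\frac1{2(1+\beta)}-\frac{C_X}{(1+\beta)^2}$ | $\frac1\beta$ |

In Section 2 we formulate the model and give the bounds that hold on every network.

In Section 3 we treat trees. A single infinite ray suffices for the improvement.

In Section 4 we treat the circle. Our mechanism uses antipodal points in place of distant ones, and it matches the guarantee of Ding et al. for the line.

In Section 5 we treat the remaining networks, where the leading constant $1/2$ of the lower bound does not depend on the network. We also show that, for $n\ge3$, the circle is the only network on which a unanimous strategyproof mechanism can always minimize the additive maximum envy exactly.

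In Section 6 we show that, for $n\ge3$, the ratio is $1+\Theta(1/\beta)$ in any metric space containing an open piece of a finite-dimensional normed space of dimension at least two. The same holds on spheres of dimension at least two.

### 1.2. Related Work

The closest works are Ding et al. (2020) and Cai, Filos-Ratsikas and Tang (2016). Cai et al. introduced the additive maximum envy and studied it on the line, on fixed intervals and on relative intervals. The idea of enforcing truthfulness by rare distant placements is theirs, in the form of the $\alpha$-LRM mechanisms. Ding et al. analyzed these mechanisms for the envy ratio and proposed networks and higher dimensions as future work.

Liu et al. (2021) extended the envy ratio to several facilities. Aziz, Guo, Lam and Zhou (2025) proved randomized bounds of $1.12579$ and $1.8944$ on a fixed interval and studied predictions. All of these works are one-dimensional. We know of no earlier bounds for the relative envy ratio off the line.

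On networks, Schummer and Vohra (2002) characterized the deterministic onto strategyproof rules. Alon, Feldman, Procaccia and Tennenholtz (2010) studied randomized mechanisms for the maximum cost. They obtained the tight ratio $3/2$ on the circle, and a lower bound of $2-o(1)$ on trees. From their work we borrow the device of treating profiles inside a semicircle separately, and the idea of mixing the center of a tree with other points. Our lotteries are different from theirs. For recent results on the maximum cost in Euclidean spaces, see Gomes et al. (2026) and Hastings and Ivkov (2026).

## 2. Preliminaries

Let $(X,d)$ be a metric space and let $n\ge2$. A profile is a vector $\mathbf x=(x_1,\dots,x_n)\in X^n$.

**Networks.** A *network* is a connected simple graph with at least one edge, whose edges are segments of positive finite length, equipped with the shortest-path metric. It may be infinite, but every bounded set must meet only finitely many edges. Agents and the facility may lie anywhere on the edges. A *tree* is a network without cycles, and a *circle* is a network consisting of one cycle. The line and the half-line are unbounded trees.

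**Notations.** Put $B=1+\beta$, where $\beta>0$, and
$$
L(\mathbf x)=\max_{i,j}d(x_i,x_j),\qquad M(y,\mathbf x)=\max_i d(y,x_i),\qquad m(y,\mathbf x)=\min_i d(y,x_i).
$$
The *maximum envy* at $y$ is $W(y,\mathbf x)=M(y,\mathbf x)-m(y,\mathbf x)$, which is at most $L(\mathbf x)$. We omit $\mathbf x$ when it is clear.

**Envy Ratio.** A location $y$ is *feasible* if $M(y)\le BL$. The utility of agent $i$ is $BL-d(y,x_i)$, so the envy ratio is
$$
ER(y,\mathbf x)=\frac{BL-m(y)}{BL-M(y)}=1+\frac{W(y)}{BL-M(y)}\ \ge\ 1+\frac{W(y)}{BL}.\tag{1}
$$
We set $ER=1$ if $L=0$, and $ER=\infty$ if $M(y)=BL>0$. On the line this is the relative setting of Ding et al.

**Mechanisms.** A mechanism $f$ maps each profile to a probability distribution over its feasible locations. We write $Y$ for the random facility and $cost(f(\mathbf x),p)=\mathbb E\,d(Y,p)$. The mechanism is *strategyproof* if
$$
cost(f(\mathbf x),x_i)\le cost(f(x_i',\mathbf x_{-i}),x_i)\qquad\text{for all }\mathbf x,\ i,\ x_i'.
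$$
Feasibility implies *unanimity*: if all agents report the same point, that point is chosen.

**Approximation Ratio.** The approximation ratio of $f$ is the supremum over profiles of $\mathbb E\,ER(Y,\mathbf x)$ divided by the infimum of $ER(y,\mathbf x)$ over feasible $y$.

We need two elementary lemmas. The first is the argument of Procaccia and Tennenholtz (2009) for the maximum cost. Neither lemma uses feasibility.

**Lemma 1.** *Let $f$ be strategyproof, and identify a shortest path in $X$ with $[0,3s]$. There is a profile whose set of locations is $\{0,2s\}$ or $\{s,3s\}$ such that the midpoint $c$ of the two locations satisfies $\mathbb E\,d(Y,c)\ge s/2=L/4$.*

*Proof.* Place agent 1 at $s$ and the others at $2s$. By the triangle inequality, one of these two points has cost at least $s/2$. Call it $c$. Move the agents at $c$, one at a time, to the nearer end of the path. By strategyproofness, no move decreases the cost at $c$. ∎

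**Lemma 2.** *Let $f$ be strategyproof and unanimous. If all but $k$ agents are at $z$, and these $k$ agents are within distance $\delta$ of $z$, then $\mathbb E\,d(Y,z)\le2k\delta$.*

*Proof.* Start with all agents at $z$, where the cost at $z$ is zero. Move the $k$ agents to their locations one at a time. When an agent moves to $p$, the cost at $p$ does not increase, since otherwise an agent at $p$ would prefer to report $z$. Hence the cost at $z$ increases by at most $2\delta$. ∎

**Theorem 2.** *In every metric space, $\rho_n(X,\beta)\le1+1/\beta$. On every network, $\rho_n(X,\beta)\ge1+1/(1+\beta)^2$ for $\beta\ge1$.*

*Proof.* Placing the facility at $x_1$ is strategyproof. It gives $W,M\le L$, and hence $ER\le1+1/\beta$.

For the lower bound, apply Lemma 1 in the middle of an edge. Take $s$ so small that all feasible locations lie in a part of the edge that is isometric to an interval. The optimal envy ratio is $1$. With $t=d(y,c)/L$,
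$$
ER(y,\mathbf x)-1=\frac{\min\{2t,1\}}{B-t-1/2}\ge\frac{4t}{B^2}.
$$
For $t\le1/2$ the inequality follows from $B\ge2$, and for $t\ge1/2$ it follows from $4t(B-t)\le B^2$. Finally, $\mathbb E\,t\ge1/4$. ∎

**Remark 1.** The deterministic lower bound $1+1/\beta$ of Ding et al. uses only profiles in a unit interval, so it can also be run inside an edge. Thus the best deterministic ratio is $1+1/\beta$ on every network.

## 3. Envy Ratio on a Tree

We first identify the optimal solution. The *center* $c$ of a profile on a tree is the midpoint of two agents at distance $L$.

**Lemma 3.** *On a tree, $M(y)=d(y,c)+L/2$ for every $y$. The center minimizes $M$, $W$ and the envy ratio.*

*Proof.* Let $a,b$ be the two agents defining $c$. For every $y$, the path from $y$ to at least one of them passes through $c$. Hence $M(y)\ge d(y,c)+L/2$. Taking $y=x_i$ shows that $d(x_i,c)\le L/2$ for all $i$, which gives the reverse inequality.

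Since $m(y)\le m(c)+d(y,c)$, we get $W(y)\ge W(c)$. The last assertion follows from (1). ∎

### 3.1. Bounded Trees

**Theorem 3.** *If a tree $X$ has finite diameter $\Delta$ and an edge of length $\lambda$, then*
$$
\rho_n(X,\beta)\ge1+\frac{\lambda}{6\Delta(1+\beta)}.
$$

*Proof.* Apply Lemma 1 to that edge with $s=\lambda/3$. The optimal envy ratio is $1$. For every $y$,
$$
W(y)=\min\{2d(y,c),L\}\ge L\,d(y,c)/\Delta .
$$
By (1), $\mathbb E\,ER\ge1+\mathbb E\,d(Y,c)/(B\Delta)\ge1+\lambda/(6B\Delta)$. ∎

### 3.2. Unbounded Trees

By König's lemma, every point $v$ of an unbounded tree is the start of an infinite geodesic ray. Fix one such ray $\Gamma(v)$ for each $v$.

**Definition 1.** Let $\beta\ge2$. Given $\mathbf x$, let $e$ be the point of $\Gamma(x_1)$ at distance $\beta L/2$ from $x_1$. *Mechanism Ray* chooses the center $c$ with probability $\beta/(\beta+2)$, and each of $x_1$ and $e$ with probability $1/(\beta+2)$.

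**Lemma 4.** *Mechanism Ray is feasible and has approximation ratio at most $1+\frac3{\beta(\beta+2)}$.*

*Proof.* We have $M(x_1)\le L$ and $M(e)\le(1+\beta/2)L$. So both points are feasible, with $ER(x_1)\le1+1/\beta$ and $ER(e)\le1+2/\beta$. The center is optimal, and the optimal envy ratio is at least $1$. The ratio therefore exceeds $1$ by at most $(1/\beta+2/\beta)/(\beta+2)$. ∎

**Lemma 5.** *Mechanism Ray is strategyproof.*

*Proof.* For a point $p$, let $\pi(p)$ be the nearest point of $\Gamma(x_1)$. Every path from $p$ to the ray passes through $\pi(p)$, so
$$
d(p,x_1)+d(p,e)\ge2d(p,\Gamma(x_1))+\beta L/2,
$$
with equality if $\pi(p)$ lies between $x_1$ and $e$. By Lemma 3,
$$
cost(f(\mathbf x),p)\ge\frac{\beta\,M(p,\mathbf x)+2\,d(p,\Gamma(x_1))}{\beta+2}.\tag{2}
$$
Equality holds when $p$ is a reported location, because then $d(\pi(p),x_1)\le L\le\beta L/2$.

Suppose agent $i$ misreports, producing $\mathbf x'$. The other reports are unchanged, so
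$$
M(x_i,\mathbf x')\ge\max_{j\ne i}d(x_i,x_j)=M(x_i,\mathbf x).
$$
If $i\ne1$, the ray is unchanged. If $i=1$, her distance to the ray was zero under truthful reporting. In both cases, neither term of (2) decreases at $p=x_i$. ∎

Lemmas 4 and 5 give the following theorem.

**Theorem 4.** *On every unbounded tree, $\rho_n(X,\beta)\le1+\frac3{\beta(\beta+2)}$ for $\beta\ge2$.*

## 4. Envy Ratio on a Circle

Scale the circumference to $2$, and let $y^*$ denote the antipode of $y$. Then
$$
d(p,y^*)=1-d(p,y)\qquad\text{for all }p.\tag{3}
$$
A profile is *short* if it lies in an arc of length less than $1$. It then has a unique smallest containing arc, which is contained in every other such arc. We write $c$ for its midpoint and $R=L/2<1/2$ for its half-length.

**Lemma 6.** *For every profile, $W(y^*)=W(y)$. For a short profile, $c$ minimizes $W$ and the envy ratio. A profile that is not short has $L\ge2/3$.*

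*Proof.* The first assertion follows from (3).

Let the profile be short, and unroll the circle about $c$. For $y$ within distance $1/2$ of $c$, the distances from $y$ to the agents are the same as on the line. Lemma 3 then gives $W(y)\ge W(c)$. The first assertion extends this to all $y$. Also $M(y)\ge L/2=M(c)$, so $c$ minimizes (1).

Finally, suppose that a profile is not short and $L<2/3$. Take two agents at distance $L$. Some third agent lies strictly inside the longer arc between them. It cuts that arc into two pieces, one of which has length $h\in[1-L/2,\,2-L)$. Then two agents are at distance $\min\{h,2-h\}>L$, a contradiction. ∎

### 4.1. The Mechanism

By (3), a fair lottery between $y$ and $y^*$ costs every agent exactly $1/2$. By Lemma 6, it can also minimize $W$. However, the antipode is infeasible when the agents are close together. We therefore pass from this lottery to the line mechanism of Cai et al. through an intermediate regime.

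**Definition 2.** Let $q\in[0,1/2]$. *Mechanism $q$-Antipode* acts as follows.

- **(a)** If $\mathbf x$ is short and $R<q$, it chooses $c$ with probability $1-q$. It chooses each of the two points at distance $T=(1-q)R/q$ from $c$ with probability $q/2$.
- **(b)** If $\mathbf x$ is short and $R\ge q$, it chooses $c$ with probability $1-R$ and $c^*$ with probability $R$.
- **(c)** If $\mathbf x$ is not short, it takes a minimizer $y$ of $W$ and chooses each of $y$ and $y^*$ with probability $1/2$.

In regime (a) we have $R\le T$ and $T+R=R/q<1$.

**Lemma 7.** *If $\beta\ge1$ and $q=1/B$, the mechanism is feasible and has approximation ratio at most $1+2/B^2$.*

*Proof.* Assume $L>0$, and put $D=BL$.

**Case (a).** Each outer point $z$ has $M(z)\le T+R=D/2$. It is therefore feasible, and $ER(z)\le1+2/B$. Since $c$ is optimal, the ratio is at most $1+2q/B=1+2/B^2$.

**Case (b).** Here $D=2BR\ge2$, so every point is feasible and $D-1\ge BR$. Since $W(c^*)=W(c)\le R$ and $M(c^*)\le1$,
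$$
ER(c^*)-ER(c)\le R\Big(\frac1{D-1}-\frac1D\Big)\le\frac1{2B^2R}.
$$
The antipode has probability $R$, so the ratio is at most $1+1/(2B^2)$.

**Case (c).** By Lemma 6, $D\ge2B/3>1$, so every point is feasible. Since $B\ge2$, we also have $D-1\ge B/6$.

Let $w=\min W$. Every point has $M\ge W\ge w$, so the optimal envy ratio is at least $1+w/(D-w)=D/(D-w)$. The numbers $M(y)$ and $M(y^*)$ lie in $[w,1]$, and by (3) they sum to $1+w$. By convexity,
$$
\mathbb E\,ER\le1+\frac w2\Big(\frac1{D-w}+\frac1{D-1}\Big).
$$
Dividing by $D/(D-w)$, the ratio is at most
$$
1+\frac{w(1-w)}{2D(D-1)}\le1+\frac9{8B^2}.\qquad∎
$$

**Lemma 8.** *Mechanism $q$-Antipode is strategyproof for every $q\in[0,1/2]$.*

*Proof.* We first compute the costs. In regime (c), every point has cost $1/2$. In regime (b), a point at distance $t$ from $c$ has cost
$$
\Phi(R,t):=R+t-2Rt=\tfrac12-\tfrac12(1-2R)(1-2t).
$$
In regime (a), its distances to the outer points are $|T-t|$ and $\min\{T+t,\,2-T-t\}$. Their average is at least $\min\{T,1-t\}$, and it equals $T$ when $t\le R$. Since $qT=(1-q)R$, the cost in regime (a) is
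$$
\text{at least }\min\{(1-q)(R+t),\ \Phi(q,t)\},\quad\text{and exactly }(1-q)(R+t)\text{ if }t\le R.\tag{4}
$$

Define the nondecreasing function
$$
G(r)=\begin{cases}2r\,(1-\max\{r,q\}),&0\le r\le1/2,\\ 1/2,&r\ge1/2.\end{cases}
$$
In a short profile, a truthful agent has $t\le R$, so her cost is at most $G(R)\le1/2$. Consequently, *if the true profile lies in an arc of length $2r$, every truthful cost is at most $G(r)$.*

We also have
$$
2(1-q)r\ge G(r),\qquad \Phi(s,t)\ge G\Big(\frac{s+t}2\Big)\quad\text{for }s\in[0,\tfrac12],\ t\in[0,1].\tag{5}
$$
The first inequality is immediate. For the second, if $t\ge1/2$ then $\Phi(s,t)\ge1/2$. Otherwise put $r=(s+t)/2$. The inequality of arithmetic and geometric means gives $\Phi(s,t)\ge\Phi(r,r)=2r(1-r)\ge G(r)$.

Now let agent $i$ misreport. If the reported profile is not short, her cost is $1/2$ and she does not gain. Otherwise let its arc have midpoint $c'$ and half-length $R'$, and put $t'=d(x_i,c')$.

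**Case 1: $t'\ge R'$.** The other agents lie in the reported arc. So the true profile lies in an arc of length $2r=R'+t'$, and her truthful cost is at most $G(r)$.

If $R'\ge q$, her new cost is $\Phi(R',t')\ge G(r)$ by (5). If $R'<q$, then by (4) and (5) her new cost is at least
$$
\min\Big\{G(r),\ G\Big(\frac{q+t'}2\Big)\Big\}=G(r).
$$

**Case 2: $t'<R'$.** The true profile lies in the reported arc. It is therefore short, with $R\le R'$ and $d(c,c')\le R'-R$. Put $t=d(x_i,c)$ and $\sigma=R+t$. Then $R'+t'\ge\sigma$ and $\sigma\le2R$.

If $R'<q$, her cost changes from $(1-q)\sigma$ to $(1-q)(R'+t')$, which is no smaller.

If $R'\ge q$, put $r_0=\max\{R,q\}$, so that $\sigma/2\le r_0\le R'$. The polynomial $\Phi(R',\cdot)$ is increasing, and $r(\sigma-r)$ is nonincreasing for $r\ge\sigma/2$. Hence her new cost satisfies
$$
\Phi(R',t')\ge\Phi(R',\sigma-R')=\sigma-2R'(\sigma-R')\ge\sigma-2r_0(\sigma-r_0).
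$$
If $R\ge q$, the right side equals $\Phi(R,t)$. If $R<q$, then $\sigma\le2q$, and the right side is at least $(1-q)\sigma$. In either case it is at least her truthful cost. ∎

Lemmas 7 and 8 give the following theorem.

**Theorem 5.** *On a circle, $\rho_n(X,\beta)\le1+\frac2{(1+\beta)^2}$ for $\beta\ge1$.*

### 4.2. Discussion

The antipode plays the role that distant points play on the line. It is also as good as the center in terms of $W$, so it may be used with large probability. The proof of Lemma 7 shows that only regime (a), which is the line mechanism, can bring the loss up to $2/B^2$.

## 5. Envy Ratio on Other Networks

Let $X$ be a network that is neither a tree nor a circle. By connectedness, some vertex $v$ of degree at least three lies on a cycle. Let $C$ be a shortest cycle through $v$, and let $2\ell$ be its length. Let $e_1,e_2$ be the edges of $C$ at $v$, and let $e_3$ be another edge at $v$.

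Let $r$ be half the length of the shortest edge at $v$. Then $\ell\ge2r$, and the closed ball of radius $r$ about $v$ is isometric to a star.

For $0<s\le r/3$, define three points:

- $a$ lies on $e_3$ at distance $s$ from $v$;
- $z$ lies on $e_1$ at distance $s$ from $v$;
- $b$ lies on $e_1$ at distance $3s$ from $v$.

For $n\ge3$, let $\mathbf x^s=(a,b,z,\dots,z)$. Its diameter is $L=4s$. The next lemma shows that this small profile has an envy-free location, but only a distant one.

**Lemma 9.** *Some point is at distance exactly $\ell-s$ from each of $a,b,z$. Every point within distance $r$ of $v$ has $W\ge L/2$.*

*Proof.* Inside the star, the center of the profile is $z$, and $W(z)=2s$. The second assertion follows from Lemma 3.

Let $y$ be the point of $C$ reached by travelling $\ell-2s$ from $v$, starting along $e_2$. The two arcs of $C$ from $v$ to $y$ have lengths $\ell-2s$ and $\ell+2s$.

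Let $P$ be a simple path from $v$ to $y$, and let $Q$ be one of these arcs that starts along a different edge from $P$. Follow $P$ until it first meets $Q$ again, and return to $v$ along $Q$. This is a cycle through $v$, so $|P|+|Q|\ge2\ell$. Thus $|P|\ge\ell+2s$ if $P$ does not start along $e_2$, and $|P|\ge\ell-2s$ in every case. In particular $d(v,y)=\ell-2s>3s$.

Now let $p$ lie on $e_1$ or $e_3$ at distance $h\le3s$ from $v$. A shortest path from $p$ to $y$ that passes through $v$ has length at least $h+\ell-2s$. One that avoids $v$ can be extended backwards to a simple path from $v$ starting along $e_1$ or $e_3$, so it has length at least $\ell+2s-h$. Hence
$$
d(p,y)\ge\ell-|h-2s|.
$$
For $a,b,z$ this bound equals $\ell-s$. It is attained through $v$ for $a$ and $z$, and along the other side of $C$ for $b$. ∎

**Theorem 6.** *If $X$ is neither a tree nor a circle and $n\ge3$, then*
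$$
\rho_n(X,\beta)\ge1+\frac1{2(1+\beta)}-\frac{9\ell}{8r(1+\beta)^2}.
$$

*Proof.* Put $s=\ell/(4B)$. If $s>r/3$, the claimed bound is below $1$, so assume $s\le r/3$.

On $\mathbf x^s$ we have $BL=\ell>\ell-s$. The equidistant point of Lemma 9 is therefore feasible, and the optimal envy ratio is $1$.

For any strategyproof mechanism, Lemma 2 gives $\mathbb E\,d(Y,z)\le8s$, and hence $\mathbb E\,d(Y,v)\le9s$. By Markov's inequality,
$$
\Pr[d(Y,v)\le r]\ge1-9s/r.\tag{6}
$$
By Lemma 9 and (1), $\mathbb E\,ER\ge1+(1-9s/r)/(2B)$, which is the claim. ∎

*Proof of Theorem 1.* For unbounded trees and circles, combine the lower bound of Theorem 2 with Theorems 4 and 5. For all other networks, combine the upper bound of Theorem 2 with Theorems 3 and 6. ∎

The same arguments single out the circle for the additive objective of Cai et al.

**Corollary 1.** *Let $X$ be a network and $n\ge3$, and allow the facility to be placed anywhere in $X$. There is a unanimous strategyproof mechanism that minimizes the maximum envy with probability one on every profile if and only if $X$ is a circle.*

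*Proof.* On a circle, Mechanism $0$-Antipode is unanimous. It is strategyproof by Lemma 8, and it chooses only minimizers of $W$ by Lemma 6.

On a tree, apply Lemma 1 inside an edge. The midpoint is the only point with $W=0$, and it is not chosen with probability one.

On any other network, take $\mathbf x^s$ with $s<r/9$. The minimum of $W$ is zero. By Lemma 9 and (6), which uses only unanimity and strategyproofness, $W(Y)\ge L/2$ with positive probability. ∎

## 6. Envy Ratio in Higher Dimensions

A normed space has room for distant placements in every direction. We show that this does not suffice.

We use a theorem of Ewald, Larman and Rogers (1970): the directions of the line segments in the boundary of a convex body in $\mathbb R^k$ form a set of $\sigma$-finite $(k-2)$-dimensional Hausdorff measure. In particular, they form a null set of directions.

**Theorem 7.** *Let $n\ge3$. Suppose that a nonempty open subset of a metric space $X$ is isometric to an open subset of a normed space $V$ with $2\le\dim V<\infty$. Then $\rho_n(X,\beta)=1+\Theta(1/\beta)$ as $\beta\to\infty$, with constants that may depend on $V$ and $n$.*

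*Proof.* The upper bound is in Theorem 2. If the lower bound fails, there are $B_k\to\infty$, $\varepsilon_k\to0$ and strategyproof mechanisms $f_k$ with ratios at most $1+\varepsilon_k/B_k$.

For each $k$, restrict the reports to a ball so small that all feasible locations lie in the given open set, and rescale. We may then regard $f_k$ as a mechanism for profiles in the closed unit ball $U$ of $V$, with the facility in $V$.

Fix such a profile with $L>0$. Any fixed $y\in V$ is feasible for large $k$, and (1) gives
$$
1+\frac{\mathbb E_{f_k(\mathbf x)}W}{B_kL}\le\Big(1+\frac{\varepsilon_k}{B_k}\Big)\Big(1+\frac{W(y)}{B_kL-M(y)}\Big).
$$
Therefore
$$
\limsup_k\ \mathbb E_{f_k(\mathbf x)}W\le\inf_{y\in V}W(y,\mathbf x).\tag{7}
$$

A norm is differentiable almost everywhere. By the cited theorem, we can thus choose a unit vector $u$ at which the norm is differentiable, such that no segment in the unit sphere is parallel to $u$. Define
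$$
H=\{y:\|y-u\|=\|y+u\|\},\qquad\varphi_y(p)=\|p-y\|-\|u-y\|,\qquad\psi(p)=\sup_{y\in H}\varphi_y(p).
$$
The function $\psi$ is finite and convex, and $\psi(\pm u)=0$. Since $0\in H$, we have $\psi(p)\ge\|p\|-1$. Hence $\{\psi\le0\}\subseteq U$.

**Step 1. Some $y\in H$ has $\varphi_y(p)=0$ whenever $\psi(p)=0$.**

Put $\mathbf x(p)=(p,u,-u,\dots,-u)$ and $\mu_k=f_k(\mathbf x(u))$. By Lemma 2, the measures $\mu_k$ have bounded first moments. Passing to a subsequence, they converge weakly to a probability measure $\mu$. The function $W(\cdot,\mathbf x(u))$ is bounded and continuous, and it vanishes exactly on $H$. By (7), $\mu$ is supported on $H$.

Let $\psi(p)=0$. For all $y$ we have $W(y,\mathbf x(p))\ge|\varphi_y(p)|$, with equality on $H$. So the infimum in (7) is zero for $\mathbf x(p)$, and $\mathbb E_{f_k(\mathbf x(p))}\varphi_Y(p)\to0$.

Adding the two strategyproofness inequalities for agent 1, with locations $u$ and $p$, gives
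$$
\mathbb E_{\mu_k}\varphi_Y(p)\ge\mathbb E_{f_k(\mathbf x(p))}\varphi_Y(p).
$$
The function $y\mapsto\varphi_y(p)$ is bounded and continuous, so $\mathbb E_\mu\varphi_Y(p)\ge0$. This function is also nonpositive on $H$, so it vanishes on the support of $\mu$. Any point $y$ of the support therefore works for all $p$ at once.

**Step 2. We have $\{\psi\le0\}=U$.**

Fix $y$ as in Step 1, and note that $\|u-y\|\ge1$. By convexity, $\varphi_y(0)\le\psi(0)\le0$. If $\psi(0)=0$, then $\varphi_y$ vanishes at $-u$, $0$ and $u$, and hence on the whole segment $[-u,u]$. This contradicts the choice of $u$. So both functions are negative at $0$.

On each ray from $0$, each of the two convex functions has exactly one zero. By Step 1, these zeros coincide. Hence $\{\psi\le0\}$ is the ball with center $y$ and radius $\|u-y\|\ge1$. It is contained in $U$, so it equals $U$.

**Step 3. We have $H=\{0\}$.**

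Let $y'\in H$ and $r'=\|u-y'\|$. By Step 2, the ball with center $y'$ and radius $r'$ contains $U$.

Take a linear functional $\xi$ of norm one with $\xi(u-y')=r'$. Its maximum over this ball is attained at $u$, so $\xi(u)=1$. Thus $\xi$ is the unique supporting functional of $U$ at $u$. The same argument at $-u$ gives $-\xi(-u-y')=r'$. Adding the two equations yields $r'=1$. A ball of radius one containing $U$ equals $U$, so $y'=0$.

Since $\dim V\ge2$, some path from $u$ to $-u$ avoids $0$. By continuity this path meets $H$, a contradiction. ∎

**Remark 2.** Spheres satisfy an identity like (3), but for $n\ge3$ those of dimension at least two also have ratio $1+\Theta(1/\beta)$.

On the unit sphere, put $s=1/B$ with $B$ large. Place $n-2$ agents at a point $z$. Place the other two at points $a,b$ at distance $s$ on either side of $z$ along a great circle. A pole of that circle is feasible and envy-free.

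By Lemma 2, with probability at least $1/2$ the facility is at some distance $t\le8s$ from $z$. The identity $\cos d(y,a)+\cos d(y,b)=2\cos s\cos t$ gives $\cos M\le\cos s\cos t$. On this event,
$$
W\ge\sqrt{s^2+t^2}-t-O(s^3)\ge(\sqrt{65}-8)s-O(s^3).
$$
Now (1) gives the lower bound.

## 7. Conclusion and Future Work

For three or more agents, randomization reduces the order of the loss in the relative envy ratio on exactly two kinds of networks: unbounded trees and circles. It does not do so in finite-dimensional normed spaces or on spheres of dimension at least two.

We have determined orders of magnitude and have not optimized the constants. In particular, we do not know whether the constant $1/2$ in Theorem 6 is attained by some network.

Theorems 2–5 also hold for two agents, but Theorem 6 uses three distinct locations. The classification for two agents on networks with cycles remains to be done. It would also be interesting to know whether any other locally compact, complete geodesic space, besides tree-like spaces and circles, admits the quadratic improvement for every number of agents.
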